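\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{A Direct Proof of the Regret Bound for Contextual Bandits Using Hierarchical Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Mohaghegh Neyshabouri, Gokcesu, Ozkan and Kozat, which bounds the regret of their hierarchical algorithm for adversarial contextual bandits. The original proof shows that the algorithm simulates a mixture of exponentially many experts and then analyzes the mixture. We use no experts. Summing one of the two recursions that define the algorithm over the arms yields the other. Consequently, the weight of the root evolves like the normalizer of EXP3, and the usual calculation over the arms applies. The theorem follows with its original constants, for every structure and every learning rate. Separately, we correct two consequences that were stated with it.
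\end{abstract}

\section{Introduction}
We consider sequential arm selection with side information. In each of $T$ rounds, a learner sees a context, pulls one of $M$ arms and learns the loss of that arm alone. It aims to do almost as well as the best fixed mapping from contexts to arms, although the contexts and losses are chosen by an adversary.

The Hierarchical Structure based Bandits (\textit{HSB}) algorithm of Mohaghegh Neyshabouri, Gokcesu, Ozkan and Kozat \cite{HSB} divides the context space into $N$ cells and arranges unions of cells in a hierarchy. Their main result \cite[Thm.~2]{HSB} bounds the regret by the number of splittings that the hierarchy needs to describe the best mapping, which can be far smaller than $N$. Our purpose is to prove this result, for the same algorithm, by a simpler argument.

\subsection{Prior Art}
The proof in \cite{HSB}, which is the only earlier proof of the theorem that we know, has four parts. It first analyzes \textit{EXP4} \cite{Auer,BCB} with an arbitrary prior on all $M^N$ mappings. It then constructs a prior for which each node weight is the total weight of the experts over that node, taking into account that a mapping may have several representations. Next, it identifies a second family of node variables with the weights of the experts that recommend a given arm. Finally, it estimates the prior weight of the best expert.

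Showing that a recursion simulates a large mixture is a standard method. It is used for context trees and more general splitting structures \cite{CTW,CW}, for prunings of decision trees \cite{HS}, for dynamic programs \cite{RWV} and, recently, for contextual bandits with two-point feedback \cite{EG}.

Working with the recursion itself also has precedents. The closest in spirit is the node-by-node treatment of tree prunings under full information by Takimoto, Maruoka and Vovk \cite{TMV}. Recursive log-partition functions are used for games, including under bandit feedback, by Bai et al.\ \cite{Bai}. The ingredients below are likewise known. The one-round estimate is that of \textit{EXP3} \cite{Auer,BCB}. Bounding a recursive mixture below by one of its terms comes from context tree weighting \cite{CTW}. The linearity behind Proposition~\ref{prop:id} is familiar from arithmetic circuits \cite{Darwiche}. What we add is the observation that these suffice for \textit{HSB}, with no simulation argument.

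\subsection{Contributions}
\begin{itemize}
\item We prove \cite[Thm.~2]{HSB} in full. The experts, their prior, the \textit{EXP4} theorem and both simulation results are no longer needed. On a single node the theorem is the \textit{EXP3} bound, and our proof adds just two steps to the proof of that special case: summing a recursion over the arms, and discarding positive terms. The whole argument is in Section~\ref{sec:proof}.
\item We derive corrected forms of \cite[Cor.~1]{HSB}, which lacks a factor of $2$, and of \cite[Thm.~4]{HSB}, which also lacks a hypothesis. Counterexamples show that neither holds as printed. This material is not used in the main proof.
\end{itemize}

\subsection{Organization of the Paper}
Section~\ref{sec:prob} fixes the setting. Section~\ref{sec:hs} states the algorithm and proves the theorem. Section~\ref{sec:quant} treats arbitrary mappings, and Section~\ref{sec:conc} concludes. The appendix concerns the constant in the tuned bound.

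\section{Problem Description}\label{sec:prob}
There are $M\ge2$ arms and a context space $S$. At round $t$ the adversary, who may use the past, fixes a context $\s_t\in S$ and losses $l_{t,1},\dots,l_{t,M}\in[0,1]$. The learner sees $\s_t$, draws an arm $I_t$ with probabilities $p_{t,1},\dots,p_{t,M}$ and observes $l_{t,I_t}$. As in \cite{HSB}, the regret against a mapping $g:S\to\{1,\dots,M\}$ is
\begin{equation}
\Reg(T,g)=\E\sum_{t=1}^T\bigl(l_{t,I_t}-l_{t,g(\s_t)}\bigr),
\end{equation}
and the regret against a class is $\Reg(T,\G)=\sup_{g\in\G}\Reg(T,g)$.

The space $S$ is partitioned into $N$ cells. We write $\G^N$ for the class of mappings that are constant on each cell, and $\mathcal U$ for the class of all (measurable) mappings. A mapping in $\G^N$ is \emph{optimal} if it attains $\Reg(T,\G^N)$.

\section{Hierarchical Structures}\label{sec:hs}
A hierarchical structure is a finite directed acyclic graph in which each node $i$ carries a nonempty region $r_i\subseteq S$. The root is node $1$, with $r_1=S$, and the regions of the leaves are the cells. The children of $i$ are arranged in a family $\Phi_i$ of groups, and for each $\phi\in\Phi_i$ the regions $r_j$, $j\in\phi$, partition $r_i$. At a leaf, $\Phi_i$ is empty. Let $H_S$ and $\Psi\ge1$ satisfy $|\Phi_i|\le H_S$ and $|\phi|\le\Psi$ for all nodes and groups.

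Start from the set $P=\{1\}$. A \emph{splitting} replaces a node $i\in P$ by the members of one group in $\Phi_i$, so the regions of $P$ always partition $S$. A mapping is \emph{modeled with $A$ splittings} if it is constant on each region of a set $P$ reached in $A$ such steps.

\subsection{The Algorithm}
\textit{HSB} \cite[Alg.~1]{HSB} has a learning rate $\eta>0$. It uses the loss estimates $\tilde l_{t,m}=\mathbf 1_{\{I_t=m\}}\,l_{t,m}/p_{t,m}$ and the arm weights
\begin{equation}\label{eq:alpha}
\alpha_{t,m,i}=\exp\Bigl(-\eta\sum_{\tau<t:\ \s_\tau\in r_i}\tilde l_{\tau,m}\Bigr).
\end{equation}
The node weights are defined from the leaves upward by
\begin{equation}\label{eq:w}
(|\Phi_i|+1)\,w_{t,i}=\frac1M\sum_{m=1}^M\alpha_{t,m,i}
+\sum_{\phi\in\Phi_i}\prod_{j\in\phi}w_{t,j}.
\end{equation}
In particular, $w_{1,i}=1$ for all $i$.

Call $i$ \emph{active} at round $t$ if $\s_t\in r_i$. Each group $\phi$ of an active node has exactly one active member, which we denote by $a(\phi)$. At the active nodes the algorithm computes
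\begin{multline}\label{eq:gamma}
(|\Phi_i|+1)\,\gamma_{t,m,i}=\frac1M\,\alpha_{t,m,i}\\
+\sum_{\phi\in\Phi_i}\gamma_{t,m,a(\phi)}
\prod_{j\in\phi\setminus\{a(\phi)\}}w_{t,j}.
\end{multline}
It then draws $I_t$ with probabilities $p_{t,m}=\gamma_{t,m,1}/w_{t,1}$. All the weights, and hence all these probabilities, are positive.

\subsection{The Regret Bound}\label{sec:proof}
The first identity below confirms that $\sum_m p_{t,m}=1$. The second describes the effect of one round.

\begin{proposition}\label{prop:id}
At every node $i$ that is active at round $t$,
\[
\sum_{m}\gamma_{t,m,i}=w_{t,i},\qquad
\sum_{m}e^{-\eta\tilde l_{t,m}}\gamma_{t,m,i}=w_{t+1,i}.
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:id}]
Let $(x_m,t')$ be $(1,t)$ or $(e^{-\eta\tilde l_{t,m}},t+1)$. In both cases $x_m\alpha_{t,m,i}=\alpha_{t',m,i}$. Also $w_{t,j}=w_{t',j}$ for inactive $j$, since all descendants of such a node are inactive. Multiply \eqref{eq:gamma} by $x_m$ and sum over $m$. By induction from the leaves, where there are no groups, $\sum_m x_m\gamma_{t,m,a(\phi)}=w_{t',a(\phi)}$. The right side therefore becomes that of \eqref{eq:w} at time $t'$.
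\end{proof}

\begin{theorem}[{\cite[Thm.~2]{HSB}}]\label{thm:main}
If $g$ is modeled with $A$ splittings, then for every $\eta>0$, HSB satisfies
\begin{equation}\label{eq:each}
\Reg(T,g)\le\frac{(\Psi A+1)\ln((H_S+1)M)}{\eta}+\frac{MT\eta}{2}.
\end{equation}
In particular, if an optimal mapping is modeled with at most $A_R$ splittings, then
\begin{equation}\label{eq:main}
\Reg(T,\G^N)\le\frac{\Psi(A_R+1)\ln((H_S+1)M)}{\eta}+\frac{MT\eta}{2}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We bound the final root weight from both sides. Proposition~\ref{prop:id} and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give
\[
\frac{w_{t+1,1}}{w_{t,1}}=\sum_m p_{t,m}e^{-\eta\tilde l_{t,m}}
\le1-\eta l_{t,I_t}+\frac{\eta^2}{2p_{t,I_t}}.
\]
Since $\ln x\le x-1$ and $w_{1,1}=1$, it follows that
\begin{equation}\label{eq:upper}
\ln w_{T+1,1}\le\sum_{t=1}^T\Bigl(-\eta l_{t,I_t}+\frac{\eta^2}{2p_{t,I_t}}\Bigr).
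\end{equation}

Put $B=(H_S+1)M$. Keeping a single term of \eqref{eq:w} gives, for any group $\phi\in\Phi_i$ and any arm $m$,
\[
w_{T+1,i}\ge\frac1B\prod_{j\in\phi}w_{T+1,j},\qquad
w_{T+1,i}\ge\frac1B\,\alpha_{T+1,m,i}.
\]
Apply the first inequality at each of the $A$ splittings that model $g$. Apply the second at each node $i$ of the resulting set $P$, with $m$ the value of $g$ on $r_i$. Every $\s_t$ lies in exactly one region of $P$, so \eqref{eq:alpha} yields
\begin{equation}\label{eq:lower}
\ln w_{T+1,1}\ge-(A+|P|)\ln B-\eta\sum_{t=1}^T\tilde l_{t,g(\s_t)}.
\end{equation}
A splitting enlarges $P$ by at most $\Psi-1$, so $A+|P|\le\Psi A+1$. Comparing \eqref{eq:upper} with \eqref{eq:lower}, we obtain
\[
\sum_{t=1}^T\bigl(l_{t,I_t}-\tilde l_{t,g(\s_t)}\bigr)
\le\frac{(\Psi A+1)\ln B}{\eta}+\sum_{t=1}^T\frac{\eta}{2p_{t,I_t}}.
\]
Given everything that precedes the draw of $I_t$, the means of $\tilde l_{t,g(\s_t)}$ and $1/p_{t,I_t}$ are $l_{t,g(\s_t)}$ and $M$. Taking expectations proves \eqref{eq:each}, and \eqref{eq:main} follows because $\Psi\ge1$.
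\end{proof}

\subsection{The Tuned Bound}
Write $C=\Psi(A_R+1)\ln((H_S+1)M)$. For $\eta=\sqrt{2C/(MT)}$, each of the two terms in \eqref{eq:main} equals $\sqrt{MTC/2}$. This gives the following.

\begin{corollary}\label{cor:tuned}
With $\eta=\sqrt{2C/(MT)}$, HSB satisfies
\[
\Reg(T,\G^N)\le\sqrt{2MTC}.
\]
\end{corollary}

For the same $\eta$, \cite[Cor.~1]{HSB} states the bound $\sqrt{MTC/2}$, which accounts for only one of the two terms. No other analysis can recover that constant.

\begin{proposition}\label{prop:sharp}
Fix any structure and any $\kappa<1+1/\Psi$. If $M$ is large enough, and $T$ is large enough given $M$, there are contexts and losses with $A_R=0$ for which HSB, tuned as in Corollary~\ref{cor:tuned}, has $\Reg(T,\G^N)>\kappa\sqrt{MTC/2}$.
\end{proposition}

The proof is in the appendix. The choice $\kappa=1$ refutes the printed constant. The one-node structure, with $\Psi=1$, shows that the constant of Corollary~\ref{cor:tuned} is best possible.

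\subsection{Example: Binary Tree}
The bounds for the six structures listed in \cite{HSB} come from substituting their parameters into \eqref{eq:main}. For instance, a complete binary tree has $\Psi=2$ and $H_S=1$. Suppose that an optimal mapping is constant on each of $R$ runs of consecutive leaves, and split exactly those nodes on which it is not constant. Each of the $R-1$ boundaries between runs is interior to at most $\log_2N$ nodes, so we may take $A_R=(R-1)\log_2N$. For $N\ge2$, Corollary~\ref{cor:tuned} gives
\[
\Reg(T,\G^N)\le2\sqrt{MTR\,\log_2N\,\ln(2M)}.
\]

\section{Quantization and Arbitrary Arm Selection Policies}\label{sec:quant}
Let $S=[0,1]^n$ and let $N$ be a power of $2$. As in \cite{HSB}, form the cells by halving along the coordinates in cyclic order, $\log_2N$ times in all. Each side of a cell has length at most $2^{-\lfloor(\log_2N)/n\rfloor}\le2N^{-1/n}$. Every context is thus within distance $\rho=\sqrt n\,N^{-1/n}$ of the center of its cell.

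In \cite[Thm.~4]{HSB}, the tuned bound is extended to $\mathcal U$ at an extra cost of $2c\rho T$. The assumption there is that $l_{t,m}=f_{t,m}(\s_t)$ for $c$-Lipschitz functions $f_{t,m}$, which may change freely with $t$. This is not enough. Take $M=2$, distinct contexts inside one cell, and constant functions $f_{t,1}=y_t$ and $f_{t,2}=1-y_t$ with $y_t\in\{0,1\}$. Then $c=0$ and $A_R=0$, and some mapping in $\mathcal U$ has zero loss. Against independent fair bits, every learner has expected loss $T/2$. Some fixed sequence of bits therefore forces $\Reg(T,\mathcal U)\ge T/2$, while the asserted bound is $O(\sqrt T)$.

The quantization argument of \cite{HSB} does apply when one policy is best in every round. This includes all loss functions that do not depend on $t$.

\begin{theorem}\label{thm:lip}
Suppose that $\E[l_{t,m}\mid\s_t]=f_{t,m}(\s_t)$ for $c$-Lipschitz functions $f_{t,m}$, and that some mapping $u$ satisfies $u(\s)\in\arg\min_m f_{t,m}(\s)$ for all $\s$ and $t$. Then HSB, tuned as in Corollary~\ref{cor:tuned}, satisfies
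\[
\Reg(T,\mathcal U)\le\sqrt{2MTC}+\frac{2Tc\sqrt n}{\sqrt[n]{N}}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
Define $g\in\G^N$ by $g(\s)=u(\z)$, where $\z$ is the center of the cell containing $\s$. For every arm $m$,
\begin{align*}
f_{t,g(\s)}(\s)&\le f_{t,u(\z)}(\z)+c\rho\\
&\le f_{t,m}(\z)+c\rho\le f_{t,m}(\s)+2c\rho.
\end{align*}
Hence $\Reg(T,h)\le\Reg(T,g)+2c\rho T$ for every $h\in\mathcal U$, and Corollary~\ref{cor:tuned} bounds $\Reg(T,g)$.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}
We proved the regret bound of \textit{HSB} from two properties of its root weight. In each round, this weight is multiplied by the average of $e^{-\eta\tilde l_{t,m}}$ under the distribution played. At the end, it is at least the exponential weight of any comparator, discounted by one factor $(H_S+1)M$ for each node used to describe that comparator. Both properties can be read from the defining recursions. The mixture of experts explains how the algorithm was designed, but the guarantee can be verified without it.

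\appendices
\section{Proof of Proposition \ref{prop:sharp}}
Choose $\theta\in(0,1/\Psi)$ with $1+\theta>\kappa$. Let $C=\Psi\ln((H_S+1)M)$, so that $M\eta^2/2=C/T$. We first fix $M$ and let $T\to\infty$. The error terms below are uniform in $t\le T$.

Use the same context in all rounds. Give arm $1$ the loss $l_1=1-\Delta$, where $\Delta=(1+\theta)M\eta/2$, and give every other arm the loss $l_m=1$. These lie in $[0,1]$ for large $T$. The constant mapping to arm $1$ is optimal, so $A_R=0$ and
\begin{equation}\label{eq:exact}
\Reg(T,\G^N)=(1+\theta)\sqrt{\frac{MTC}{2}}\,
\Bigl(1-\frac1T\sum_{t=1}^T\E p_{t,1}\Bigr).
\end{equation}
It remains to show that $\E p_{t,1}$ stays small.

All active nodes have the same arm weights, and inactive nodes have $w_{t,j}=1$. Induction in \eqref{eq:gamma} gives $\gamma_{t,m,i}=\alpha_{t,m,1}/M$, and so $p_{t,m}=\alpha_{t,m,1}/(Mw_{t,1})$. By \eqref{eq:alpha}, and by \eqref{eq:upper} for the first $t-1$ rounds,
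\[
\E\ln\frac1{p_{t,m}}\le\ln M+T\Bigl(\eta\Delta+\frac{M\eta^2}{2}\Bigr)=O(1).
\]
By Markov's inequality and a union bound, the event $F_t=\{\min_m p_{t,m}\ge\eta^{1/4}\}$ has probability $1-o(1)$.

Fix $t$, abbreviate $p_m=p_{t,m}$, and set
\[
d_m=p_m\bigl(1-e^{-\eta l_m/p_m}\bigr),\qquad b_m=\frac{d_m}{1-d_m}.
\]
If $I_t=m$, then $p_{t+1,1}=(p_1-d_m\mathbf 1_{\{m=1\}})/(1-d_m)$. The conditional mean of $p_{t+1,1}-p_{t,1}$ is therefore
\[
D=p_1\Bigl(\sum_m p_mb_m-b_1\Bigr).
\]
We always have $\eta l_m-\eta^2/(2p_m)\le b_m\le\eta/(1-\eta)$, which gives $D\le O(\eta^2)$. On $F_t$, Taylor expansion gives
\[
b_m=\eta l_m-\frac{\eta^2}{2p_m}+\eta^2+O(\eta^{5/2}),
\]
and hence
\begin{align*}
D&=p_1\Bigl(\eta\Delta(1-p_1)-\frac{M\eta^2}{2}\Bigr)
+\frac{\eta^2}{2}+O(\eta^{5/2})\\
&\le\frac{\theta C}{T}\,p_1+\frac{\eta^2}{2}+O(\eta^{5/2}).
\end{align*}
The complement of $F_t$ contributes at most $o(\eta^2)$ to $\E D$. Thus, for large $T$,
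\[
\E p_{t+1,1}\le\Bigl(1+\frac{\theta C}{T}\Bigr)\E p_{t,1}+\eta^2 .
\]
Starting from $p_{1,1}=1/M$ and using $T\eta^2=2C/M$, we get
\[
\E p_{t,1}\le\frac{(1+2C)\,e^{\theta C}}{M}\qquad(t\le T).
\]
Since $e^{\theta C}=((H_S+1)M)^{\theta\Psi}$ and $\theta\Psi<1$, the right side tends to $0$ as $M\to\infty$. The claim now follows from \eqref{eq:exact}.\hfill$\square$

\end{document}
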